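# Turn-Based Area Protection is EXPTIME-Complete, Even on Constant-Height Grids with Obstacles

Claude

*Autonomous unpublished manuscript*

*a theoretical study of defense coordination in adversarial path-finding*

**Keywords:** area protection, adversarial path-finding, mobile agents, grid graphs, EXPTIME-completeness, constraint logic

**Abstract.** In the area protection problem, attackers and defenders move in a shared undirected graph with at most one agent per vertex. The defenders must keep every attacker away from its own target. Ivanová and Surynek proved that the decision problem is PSPACE-hard and left open whether it belongs to PSPACE. We show that it is EXPTIME-complete when the teams move in turns and the defenders can be redirected at every step. With the team sizes part of the input, hardness holds on connected grid maps with obstacles whose number of rows is bounded by an absolute constant. For these maps we also obtain an unconditional time lower bound that is exponential in the number of cells. On general graphs, two attackers already make the problem EXPTIME-complete, while the case of one attacker is solvable in polynomial time.

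## 1 INTRODUCTION

The *Area Protection Problem* (APP) was introduced by Ivanová and Surynek (2017); see also the conference version (Ivanová et al., 2018). Two teams share a graph. Each *attacker* has a target vertex of its own, and the *defenders* can stop it only by standing in its way. The problem models access denial by teams of robots or by units in computer games.

The main theorem of Ivanová and Surynek says that it is PSPACE-hard to decide whether all targets can be protected. They ask whether APP is in PSPACE. Moreover, their intended environments are grids with obstacles, whereas the graphs of their reduction are not embedded in a grid.

We settle the complexity for both general graphs and grids. Throughout, the teams move in turns, as in the original hardness proof. We prove the following.

1. APP is EXPTIME-complete, even on connected grids with obstacles and at most $H$ rows, for an absolute constant $H$ (Theorem 1). Thus APP is not in P, and it is in PSPACE only if PSPACE = EXPTIME. These graphs are planar and have bounded degree and bandwidth. The team sizes are unbounded.
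2. On the same maps, APP cannot be decided in time $O(2^{c|V|})$, for some constant $c>0$ (Corollary 1). Time $2^{O(|V|\log|V|)}$ always suffices.
3. On general graphs, APP is polynomial for one attacker and EXPTIME-complete for two attackers, with the number of defenders unbounded (Theorems 2 and 3).

### 1.1 Related Works

We know of no earlier lower bound for APP beyond PSPACE-hardness. Its symmetric relative, *adversarial cooperative path-finding*, was shown to be PSPACE-hard and in EXPTIME (Ivanová and Surynek, 2014).

Several pursuit games are complete for exponential time, including *Cops and Robbers* (Kinnersley, 2015). The closest to APP is the *guarding game* (Fomin et al., 2011), which is complete for $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ on directed graphs (Šámal and Valla, 2014). Its rules confine the cops to a given region, and the hardness result does not concern grids. We reduce from it in Section 4.

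Our grid construction borrows from the study of reconfiguration. Changing a satisfying assignment one variable at a time was studied by Gopalan et al. (2009). Our networks are a variant of *nondeterministic constraint logic* (Hearn and Demaine, 2005). Their two node types are modeled on its AND and protected OR vertices, and the plan of eliminating crossings and unrestricted ORs comes from the same paper. Our crossover is in the spirit of Lichtenstein (1982). Obtaining bounded width by local rewriting of a tape follows Wrochna (2018) and van der Zanden (2015). These reconfiguration results concern one player and give PSPACE-hardness.

Doors operated by buttons are a familiar device in hardness proofs (Viglietta, 2014), and two-player motion planning through gadgets can be EXPTIME-complete (Demaine et al., 2018). There the rules of the game supply the mechanisms. In APP they have to be built from agents.

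### 1.2 The Confinement Problem

Nothing in the rules ties a defender to the gadget for which it was intended. It may walk into a corridor and block it forever. Our main device, the *lock*, prevents this. An attacker inside the lock maintains a threat that keeps two defenders close by. One of them can still block a door, unless another attacker presses a button.

A second difficulty is that attackers can retrace their steps and run a simulated computation backwards. We give the defenders a choice between two doors. This choice both simulates universal branching and stops backward steps.

## 2 PRELIMINARIES

An instance is a tuple $\Sigma=(G,A,D,\alpha_0,\delta^A)$. Here $G=(V,E)$ is an undirected graph, and $A$ and $D$ are the attackers and defenders. The injective mappings $\alpha_0:A\cup D\to V$ and $\delta^A:A\to V$ give the initial positions and the targets.

The teams alternate, attackers first, with full information. In a *move* of a team, each of its agents waits or steps to an adjacent vertex. We use the movement rules of Ivanová and Surynek (2017):

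- After the move, every vertex holds at most one agent.
- Two agents may not exchange their positions along an edge.

In particular, an agent may enter a vertex that a teammate leaves in the same move, so a line of agents can advance as a *train*. Defenders may be redirected at every step, which amounts to full control of their moves. The attackers *win* if some attacker $a$ ever stands on $\delta^A(a)$. Otherwise the defenders win.

**Definition 1.** The *decision problem* APP asks whether the defenders have a winning strategy in a given instance.

**Definition 2.** The *value* of an instance is the least $k$ such that the defenders can ensure that at most $k$ attackers reach their targets.

A *map* is a finite induced subgraph of the square grid, in which each cell has four neighbors. The missing cells are *obstacles*. The *height* of a map is the number of rows it spans.

## 3 THEORETICAL PROPERTIES OF GRID INSTANCES

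The reduction has three stages. We encode an alternating Turing machine by a game on Boolean variables, make this game planar, and then implement it with agents.

### 3.1 Flip Systems

A *flip system* consists of Boolean variables, a constraint $\varphi$, some disjoint ordered *pairs* of variables, an unpaired *goal* variable $\gamma$, and an initial assignment. Assignments satisfying $\varphi$ are *feasible*. The initial assignment is feasible and has $\gamma=0$.

A *flip* changes one variable and leads from one feasible assignment to another. Some flips are designated *usable*. Unless we say otherwise, all flips are usable. We consider two games between players called Flipper and Marker.

**Definition 3.** A flip system is *open* if Flipper can force $\gamma=1$ using the following actions:

- She performs a usable flip of an unpaired variable.
- She *offers* a pair whose four values are all feasible with the other variables unchanged. Marker then flips one variable of the pair, of his choice.

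The system is *closed* if Marker can keep $\gamma=0$ forever in the following game. One variable of each pair is *marked*, initially the first. Flipper performs arbitrary flips of unmarked variables, usable or not. After each flip, Marker may move the mark in any pair in which neither variable can currently be flipped.

Fix a language $K\in\mathrm E$. Constants below may depend on $K$. Alternating Turing machines with space $O(n)$ accept exactly the languages in E (Chandra et al., 1981). By standard normalization, we take a machine for $K$ with the following properties. It has one tape, its head stays on cells $1,\dots,N$ with $2\le N=O(n)$, and the head moves at every step. It accepts only with the head on cell 1. In each step the existential player picks a bit $\sigma$, the universal player then picks a bit $\tau$, and these bits determine the transition. Call a configuration *safe* if it is reachable and the existential player cannot force acceptance from it.

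The content of a tape cell includes the state if the head is there. A *window* is a triple $w$ of cell contents with a non-halting head in the middle and no other head. Let $w^{\sigma\tau}$ be the triple after one step. Since the head moves, $w^{\sigma\tau}\ne w$. For $\eta=(\eta_0,\eta_1)\in\{0,1\}^2$, let $\eta^\tau$ be $\eta$ with coordinate $\tau$ changed.

A *register* has one variable for each of its possible values. It is *valid* if exactly one of these variables is 1. A register that must stay valid cannot be changed by flips. Besides $\gamma$, our system has the following variables.

- For $0\le j\le N+1$, a register $X_j$ holds the content of cell $j$.
- For $1\le i\le N$, *controller* $i$ has a register $Y_i$ with values $(w,\sigma,\eta)$, a pair $y_i=(y_{i,0},y_{i,1})$, and two phase bits. The phases are *idle* (00), *linked* (01) and *busy* (11).

The constraints are as follows.

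- **(C1)** No controller has phase bits 10. Register $Y_i$ is valid unless controller $i$ is idle. Register $X_j$ is valid unless a controller $i$ with $|i-j|\le1$ is busy.
- **(C2)** If controller $i$ is linked and $Y_i=(w,\sigma,\eta)$, then $(X_{i-1}X_iX_{i+1},\,y_i)$ is one of
$$(w,\eta),\qquad (w^{\sigma0},\eta^0),\qquad (w^{\sigma1},\eta^1).$$
- **(C3)** Of two controllers at distance 1 or 2, at least one is idle.
- **(C4)** If $\gamma=1$, then controllers 1 and 2 are idle and $X_1$ holds the head in an accepting state.

Initially the $X_j$ spell the initial configuration, and all other variables are 0.

**Lemma 1.** *The system is open if the input belongs to $K$, and closed otherwise.*

*Proof.* Suppose the input belongs to $K$. Flipper follows a winning strategy of the existential player. To simulate a step with head position $i$, window $w$ and choice $\sigma$, she writes $(w,\sigma,y_i)$ into $Y_i$. She makes controller $i$ linked and then busy, and offers $y_i$. If Marker flips $y_{i,\tau}$, she rewrites $X_{i-1}X_iX_{i+1}$ to $w^{\sigma\tau}$ and makes the controller linked and then idle. When the machine accepts, she sets $\gamma=1$.

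Suppose the input does not belong to $K$. Marker maintains that the $X_j$ spell a safe configuration whenever all controllers are idle. While all controllers are idle, the $X_j$ cannot change.

Assume that controller $i$ becomes linked in such a state, with $Y_i=(w,\sigma,\eta)$. By (C2) and $w^{\sigma\tau}\neq w$, neither variable of $y_i$ can now be flipped. So Marker may place the mark of this pair.

1. If $y_i=\eta$, the head is on cell $i$ with window $w$. He chooses $\tau$ so that the step $(\sigma,\tau)$ leads to a safe configuration, and marks $y_{i,1-\tau}$.
2. If $y_i=\eta^\tau$, he marks $y_{i,\tau}$.

He leaves the mark there until controller $i$ is idle again. During this period $Y_i$ cannot change. No other controller can become linked: those at distance at most 2 are excluded by (C3), and the others see only unchanged registers without a head, contrary to (C2).

Controller $i$ can become idle only from the linked phase. In case 1, the mark then leaves only the possibilities $(w,\eta)$ and $(w^{\sigma\tau},\eta^\tau)$ in (C2). In case 2, it leaves only $(w^{\sigma\tau},\eta^\tau)$, so the configuration is the one from which the period started. In both cases the configuration is safe.

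While a controller $i\ge3$ is not idle, $X_1$ holds no head. Thus (C4) allows $\gamma=1$ only if all controllers are idle and the configuration is accepting. Such a configuration is not safe. ∎

We put $\varphi$ into a convenient form. Let *group* $j$ consist of $X_j$ and the variables of controller $j$, if it exists, and add $\gamma$ to group 0. Groups have bounded size, and each constraint involves at most three consecutive groups. For every three consecutive groups, write one clause on all their variables for each assignment that violates a constraint within these groups. There is at least one such clause by (C1). The resulting CNF has boundedly many clauses per triple of groups, and its variable–clause incidence graph is connected.

### 3.2 Planar Networks

A *network* is a flip system whose variables are the edges of a loopless multigraph. The two ends of an edge $x$ carry the literals $x$ and $\neg x$. Each vertex, called a *node*, constrains the literals at it. We need two types of nodes.

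- A **series node** has a *main* literal $\ell$ and at most two *side* literals. It imposes the clause $\ell\vee a$ for each side literal $a$.
- A **parallel node** has a main literal $\ell$ and side literals $a,b$. It imposes the clause $\ell\vee a\vee b$.

A flip that changes a side literal of a parallel node is usable only if the main literal of that node is true. There are no other restrictions on usability.

**Lemma 2.** *The system of Lemma 1 can be converted in polynomial time into a connected network of series and parallel nodes, preserving both openness and closedness. The network comes with a crossing-free drawing in a row of $O(n)$ boxes, each containing a part of bounded size. The two edges of each pair end in four distinct series nodes and touch at one point without crossing.*

*Proof.* We add unpaired variables in three steps. Each step has the following properties.

- **(E1)** Every new feasible assignment restricts to an old feasible assignment.
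- **(E2)** The feasible extensions of an old feasible assignment form a nonempty set, connected by usable flips of the new variables.
- **(E3)** Every action available to Flipper at an old assignment in the game defining openness is available at some feasible extension of it.

As the initial assignment we take any feasible extension of the old one. Properties (E2) and (E3) preserve openness. Property (E1) preserves closedness: Marker ignores the new variables, and a variable that cannot be flipped in the old system cannot be flipped in the new one.

*Step 1: a circuit.* Represent each variable by an edge. Feed the literal at each end into its own tree of copy gates, with one output for each occurrence of that literal. Split each clause into two nonempty parts, compute their disjunctions by OR gates, and feed the two results into a sink.

Draw the edges and copy trees of group $j$ in box $j$, and the gates of each clause in the box of its middle group. Draw the edges of the original variables as short uncrossed arcs, with paired edges touching. Wires join gates in the same or adjacent boxes, so they can be drawn with boundedly many crossings per box. Turn each crossing into a gate that copies two wires.

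Every wire is a new variable. It carries its negative literal at its source and its positive literal at its destination. Each gate requires its outputs to be at most the values it computes:

| Gate | Constraint | Node type |
|---|---|---|
| copy, with at most two outputs | $i\vee\neg o$ for each output $o$ | series |
| AND (used in Step 2) | $(\neg o\vee i_1)\wedge(\neg o\vee i_2)$ | series |
| sink | $i_1\vee i_2$ | series |
| crossing | $(i_1\vee\neg o_1)\wedge(i_2\vee\neg o_2)$ | removed in Step 2 |
| OR | $\neg o\vee i_1\vee i_2$ | removed in Step 3 |

Each output of a crossing depends on one input only, so the dependencies between wires are acyclic. In a feasible assignment, each wire is at most the value obtained by evaluating the circuit. This gives (E1). Raising the wires to these values in topological order preserves feasibility, which gives (E2).

For (E3), consider the one or two variables affected by the action. Every clause holds for all their values, so it has a true literal on another variable. Evaluate the circuit with both literals of each affected variable replaced by 0. The resulting wire values are feasible for all values of the affected variables.

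*Step 2: removing crossings.* Let $\ell_1,\dots,\ell_4$ be the literals at a crossing, in cyclic order. Its constraint is
$$(\ell_1\vee\ell_3)\wedge(\ell_2\vee\ell_4)\;=\;(\ell_1\wedge\ell_2)\vee(\ell_2\wedge\ell_3)\vee(\ell_3\wedge\ell_4)\vee(\ell_4\wedge\ell_1).$$
Replace the crossing by a circuit for the right-hand side. Four copy gates and four AND gates alternate around a cycle, and two OR gates and a sink lie inside it. This circuit is planar. Properties (E1)–(E3) follow as in Step 1.

*Step 3: removing OR gates.* Consider a node with constraint $a\vee b\vee c$. Feed its three literals into copy gates with outputs $a_1,a_2\le a$, $b_1\le b$ and $c_1\le c$. Add an edge $m$ and two parallel nodes
$$m\vee a_1\vee c_1,\qquad \neg m\vee a_2\vee b_1,$$
with main literals $m$ and $\neg m$. The gadget is a triangle with two pendant nodes, so planarity is preserved. The two clauses imply $a\vee b\vee c$, which gives (E1).

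For (E2), suppose first that $a\vee c$ and $a\vee b$ both hold. Take the parallel node whose main literal is true, and raise its side literals to the values of their sources. Then flip $m$ and do the same at the other node. Now $m$ can take either value. These flips are usable and reversible, so all feasible extensions are connected. In the remaining case, $a$ is false and exactly one of $b,c$ is true. Then there is exactly one feasible extension.

For (E3), choose an extension for the assignment in which the affected literal is false. It remains feasible when that literal is true. The old edges now end at series nodes, so their flips are usable.

Steps 2 and 3 are local replacements of constant size and leave the ends of paired edges unchanged. All the stated properties follow. ∎

### 3.3 The Lock Gadget

Figure 1 shows a **lock**.

```
.  +  .  .  .  .  .  .  .  .  .
+  L  W  W  W  W  W  W  W  R  e
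.  W  s  s  s  s  s  s  s  W  .
s  W  s  .  .  .  .  .  .  W  s
s  W  .  .  .  f  .  .  .  W  s
s  W  .  o  o  t  o  o  .  W  s
s  W  .  o  .  z  .  o  .  W  s
s  W  .  o  .  .  .  o  .  W  s
s  W  W  u  p0 p1 p2 v  W  W  s
.  W  s  .  .  .  .  .  s  W  .
.  W  s  s  s  .  s  s  s  W  .
+  L' W  W  W  W  W  W  W  R' .
.  +  .  .  .  s  s  .  .  .  .
```

*Figure 1: A lock. Dots are obstacles, and every other symbol is a cell. The cells marked + belong to corridors. Apart from the attached corridors, the picture is surrounded by obstacles.*

A lock contains the following agents.

- Every cell W holds a defender. These cells form four connected *walls*. Apart from the cells s, the neighbors of the four walls are
$$\{u,L,L'\},\qquad\{v,R,R'\},\qquad\{L,R\},\qquad\{L',R'\}.\tag{1}$$
- Every cell s holds an attacker called a *sentry*. These cells induce paths with 8, 6, 6, 4, 4 and 2 cells. Split the paths into couples of adjacent cells. The target of a sentry is the cell of its partner.
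- An attacker called the *raider* starts on $p_0$ and has target $t$.
- An attacker called the *plug* starts on $t$ and has target $z$. A defender starts on $z$.
- Two more defenders start on $u$ and $L$.

We use the word *guard* for any defender that is currently off the walls, except for the defenders that start on cells $z$. Defenders are interchangeable, so only the positions of the guards matter.

There are two versions of the gadget. In a **button lock**, a corridor passes through the *door* $L$, and another corridor ends in the *button* $\{e,R\}$. The two lower cells + are replaced by obstacles. In a **choice lock**, one corridor passes through the door $L$ and another through the door $L'$. The cell $e$ is replaced by an obstacle.

### 3.4 The Map

Take the network of Lemma 2. Replace each **edge** by a corridor with a distinguished cell, its *center*. The two sides of the center are the *branches* of the two literals. For each **pair**, place a choice lock at the touching point. Its doors $L$ and $L'$ are the centers of the first and second edge of the pair.

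At a **node** with main literal $\ell$, each side literal $a$ gets two button locks $g_a$ and $h_a$ (Figure 2). The branch of $a$ passes through the door of $g_a$ and ends in the button of $h_a$.

The branch of $\ell$ passes through the doors of the locks $h_a$. At a series node it passes them one after another. At a parallel node it splits into two corridors, one through each door, which then rejoin. Behind these doors it leads to the buttons of the locks $g_a$. If there is no side literal, the branch is a dead end.

```
series node:            +--------+--------+
                        *        |        *
                  a -- g_a      h_b *--- g_b -- b
                        |        |
                        +-----* h_a
                                 |
                                 l

parallel node:          +--------+-----+--------+
                        *        |     |        *
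                  a -- g_a ---* h_a   h_b *--- g_b -- b
                                 |     |
                                 +--+--+
                                    |
                                    l
```

*Figure 2: Node gadgets. A star marks a corridor that ends in a button. The other two corridors at a lock are joined through its door. For one side literal, omit $b$ and $g_b$ and replace $h_b$ by a plain corridor. Mirror images are allowed.*

The *room* of a variable consists of its center and both branches, including their doors and buttons. The *zone* of a literal is the part of its branch behind all its doors, or the last cell if the branch has no doors.

Each room contains one attacker, its *walker*. It starts in the zone of the initially true literal, off the buttons. The target of the walker of $\gamma$ is the neighbor of the center in the branch of the literal $\gamma$. The other walkers get distinct wall cells as targets. There are enough of these, since every room has a door and each lock supplies at most two doors.

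It remains to place the construction in the grid. Contracting each lock to a point gives a plane graph of maximum degree at most four, with a part of bounded size in each box. Draw each part along grid lines. Let the edges that cross a side of a box use fixed rows, in their vertical order. Only finitely many combinatorial types of parts occur, so one box size suffices for all of them.

Now refine the grid by a large constant factor and insert the locks. The two corridor ends at a door are interchangeable, so a button lock fits either cyclic order of its three corridors. At a touching point the two ends of each edge are consecutive, as a choice lock requires. The refinement ensures that corridors have no unintended adjacencies, and that every corridor segment between centers, locks and forks has length at least 10.

We obtain, in polynomial time, a connected map of bounded height with $O(n)$ cells. The rooms are disjoint, and every neighbor of a room outside it is a wall cell.

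### 3.5 Behavior of the Locks

Every wall cell in Figure 1 is adjacent to a sentry. If a wall cell is vacant on the attackers' turn, that sentry steps into it and its partner follows, reaching its target. Conversely, sentry cells are adjacent only to wall cells and to each other, and they induce paths. While defenders fill the walls, no sentry can move. We may therefore assume that the walls are full after every move of the defenders.

Let $G^*$ be obtained from the map by deleting the wall and sentry cells and turning each set in (1) into a clique. In one move, *each guard effectively waits or follows one edge of $G^*$*. Indeed, a guard entering a wall displaces a defender, which may displace another, and so on until one leaves that wall. These chains are disjoint, because no two defenders enter the same cell. Conversely, a train carries a guard across a wall in one move, and different walls can be used simultaneously.

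**Lemma 3.** *Suppose it is the attackers' turn and no sentry, raider or plug has moved. Then the attackers can force a win, or all of the following hold.*

1. *No defender stands in a room except on a door or a button.*
2. *In each lock, at most one of $L,L',R,e$ holds a defender.*
3. *If a walker stands on $R$, then no defender stands on $L$ in that lock.*

*Proof.* Fix a lock. The defender on $z$ cannot move, and $f$ is vacant. Let $U$ consist of $u$ and the four cells o on its side. Define $U'$ in the same way for $v$, and put
$$S=U'\cup\{p_1,p_2,L,L',R,R',e\}.$$
In the following runs, all attackers other than the raider and the plug wait.

If $U$ contains no guard, the raider steps to $u$ and walks towards $t$. No defender can get ahead of it. In the last move the plug steps to $f$ and the raider enters $t$.

If $S$ contains no guard, the raider steps to $p_1$, $p_2$ and $v$. The defenders have two moves in between. They can get ahead of the raider only through $v$, and every cell within distance two of $v$ in $G^*$ belongs to $S$. So the raider reaches $v$ with the rest of $U'$ empty, and wins as before.

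Otherwise every lock has a guard in $U$ and a guard in $S$. The total number of guards is twice the number of locks. Hence each of these sets holds exactly one guard, and there are no other guards. This gives statements 1 and 2.

Finally, suppose a walker is on $R$ and the guard of $S$ is on $L$. In $G^*-R$, both $L$ and $U$ have distance at least three from $v$. The run through $v$ wins again, which gives statement 3. ∎

**Lemma 4.** *The defenders can keep the walls full and keep all sentries, raiders and plugs from their targets, while also ensuring the following.*

1. *After each of their moves, the door of a button lock holds a defender, unless a walker stands on that door or on the button of that lock.*
2. *In a choice lock they keep a defender on a selected door, initially $L$. When the selection changes, they occupy the newly selected door within four moves, provided no walker stands on either door in the meantime.*

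*Proof.* First suppose the plug stays on $t$. The defenders of the lock maintain a *level* $\lambda\in\{-2,\dots,2\}$ that changes by at most one per round. They place the first and second guard as follows.

| | raider on $p_0$ | raider on $p_1$ | raider on $p_2$ |
|---|---|---|---|
| $\lambda=0$ | $(u,v)$ | $(u,v)$ | $(u,v)$ |
| $\lambda=1$ | $(u,R)$ | $(u,R)$ | $(u,v)$ |
| $\lambda=2$ | $(u,L)$ | $(L,R)$ | $(L,v)$ |

Levels $-1$ and $-2$ use $L',R'$ in place of $L,R$. The initial level is 2.

Consider two entries that are adjacent horizontally, vertically or diagonally. Between them, each guard moves at most one step along the path $u,L,R,v$ or its primed version, and the two guards use different walls. So the change takes one move, provided the destinations hold no attacker. The cell $u$ is occupied whenever the raider is on $p_0$, and $v$ is occupied whenever it is on $p_2$. Thus the raider never leaves $\{p_0,p_1,p_2\}$.

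In a button lock, choose $\lambda=0$ if a walker is on $R$. Otherwise choose $\lambda=1$ if a walker is on $e$ or $L$, and $\lambda=2$ if not. A walker enters and leaves $R$ only through $e$, so the level changes by at most one. The required cells hold no attacker, and level 2 covers $L$.

In a choice lock, move the level towards $2$ if $L$ is selected and towards $-2$ if $L'$ is selected. This takes at most four moves. Walkers cannot reach $R$ or $R'$, and the final level does not use the unselected door.

Now suppose the plug leaves $t$. The raider is not adjacent to $t$, so $t$ becomes vacant. The defender on $z$ takes $t$ and stays there, after which neither the raider nor the plug can reach its target. Both remain enclosed by the walls. From this move on, the second guard stands still. The first guard is in $\{u,L,L'\}$, so it can cross the left wall to the required door in one move whenever that door is vacant. Both guarantees continue to hold. ∎

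### 3.6 Computational Complexity

**Theorem 1.** *Turn-based APP is EXPTIME-complete. There is a constant $H$ such that it remains EXPTIME-complete on connected maps of height at most $H$.*

*Proof.* An instance has at most $|V|!$ configurations, and the legality of a move can be tested in polynomial time. Backward induction on the configuration graph therefore finds the winner in time $2^{O(|V|\log|V|)}$.

For hardness, choose an EXPTIME-hard language $K\in\mathrm E$, which exists by padding. We show that the attackers win on the constructed map if the network is open, and that the defenders win if it is closed. The theorem then follows from Lemmas 1 and 2, since EXPTIME is closed under complement.

*Suppose the network is open.* The attackers move only walkers until they have a forced win as in Lemma 3. We may thus assume that the three statements of that lemma hold on each of their turns. In particular, the corridors are free of defenders.

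A walker can pass the door of a button lock whenever another walker, the helper, is in the zone containing its button. The first walker goes next to the door, and the helper goes next to $e$. On each turn, the first walker steps onto the door if it is vacant. If it is not vacant, statement 2 lets the helper advance, first to $e$ and then to $R$. Once the helper is on $R$, the door is vacant by statement 3. Afterwards the helper withdraws. It cannot be trapped on $R$, because a defender could enter $e$ only from $R$ or from the corridor.

The attackers follow Flipper's winning strategy. Between her actions, every walker is in the zone of its true literal. To flip an unpaired variable, its walker travels to the opposite zone. It has the helpers it needs at both ends of the edge:

- At a series node, each clause containing the changing literal holds before and after the flip. Its other literal is therefore true.
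- If the main literal of a parallel node changes, some side literal $a$ is true. The walker uses the door of $h_a$.
- If a side literal of a parallel node changes, the main literal is true because the flip is usable.

To offer a pair, both walkers travel to the cells next to their centers. Their edges end in four distinct series nodes, and each of the two variables can be flipped. Hence all doors on their branches have helpers, and these are walkers of other variables. By statement 2, one of the two centers is vacant. Its walker passes through to the opposite zone, and the other walker returns. The attackers regard this as Marker's choice.

Eventually $\gamma$ is flipped, and its walker reaches its target.

*Suppose the network is closed.* The defenders play as in Lemma 4, so the walkers remain in their rooms. Only the walker of $\gamma$ could then reach its target. Distances below are measured inside rooms.

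Consider a clause of a node. The *barrier* of a side literal $a$ is the door of $g_a$. The barrier of the main literal consists of the doors of $h_a$ for the side literals $a$ of this clause. By construction, the button of each door in a barrier lies in the zone of another literal of the clause. Call a walker a *witness* of the clause if it is strictly behind the barrier of its literal, as seen from its center.

We claim that every clause always has a witness. This holds initially. A walker can cease to be a witness only by stepping onto a door of its barrier. That door was vacant before the move, so by Lemma 4 another walker was on its button. The latter was in the zone of another literal of the clause, at distance at least 10 from its own barrier. It is still a witness after the move, which proves the claim.

Give each variable the value of the branch that its walker visited last. A variable changes only when its walker steps off the center. Witnesses are at distance at least 10 from their centers, so the variables of the current witnesses did not change in the last move. If several variables change in one move, we can therefore list the changes in any order, and all intermediate assignments are feasible.

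The defenders feed these flips to Marker's winning strategy. In each choice lock they select the center of the marked variable. We must check that marked variables do not change.

Suppose Marker moves the mark of a pair, possibly at an intermediate assignment. Neither variable of the pair can be flipped there, so each supplies the only true literal of some clause. Both walkers are therefore witnesses. Neither variable changes in the current move, and both walkers are at distance at least 10 from their centers. The defenders occupy the newly selected center within four moves, before either walker can reach a center. If the mark moves again in the meantime, the same distance bound holds anew. Thus a walker is never on its center while its variable is marked.

The flips consequently form a legal play against Marker's strategy. So $\gamma$ stays 0, and its walker never enters the branch containing its target. ∎

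**Corollary 1.** *The constant $H$ can be chosen so that the following also hold.*

1. *For some $c>0$, no deterministic Turing machine decides turn-based APP on connected maps of height at most $H$ in time $O(2^{c|V|})$.*
2. *For every fixed $\varepsilon\in(0,1)$, it is EXPTIME-hard to distinguish value $0$ from value at least $|A|^{1-\varepsilon}$ on possibly disconnected maps of height at most $H$.*

*Proof.* By the time hierarchy theorem, E contains a language outside $\mathrm{DTIME}(2^n)$. Let $K$ be its marked union with an EXPTIME-hard language in E. Our map has at most $Cn$ cells for a constant $C$. An algorithm as in statement 1 with $c=1/(2C)$ would put $K$ in $\mathrm{DTIME}(2^n)$, a contradiction.

For statement 2, take an instance with $m$ attackers and place $k=m^{\lceil1/\varepsilon\rceil}$ separate copies side by side. The value is either 0 or at least $k\ge(km)^{1-\varepsilon}$. ∎

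## 4 INSTANCES WITH FEW ATTACKERS

The maps above contain many attackers. On general graphs we can determine exactly how many are needed for hardness.

### 4.1 One Attacker

With one attacker, the game is a race to its target.

**Theorem 2.** *Suppose there is one attacker, moving first, at distance $k$ from its target $t$. It wins if and only if $k$ is finite and every defender has distance at least $k$ from $t$. Hence this case is decidable in polynomial time.*

*Proof.* If the condition holds, the attacker follows a shortest path. Before its $j$-th move, every defender has distance at least $k-j+1$ from $t$. The next vertex of the path has distance $k-j$, so it is vacant.

If $k$ is infinite, the attacker loses. Otherwise let a closest defender have distance $k'<k$. It follows a shortest path while the other defenders wait, and none of them is on that path. Before its $j$-th move, the attacker has distance at least $k-j>k'-j$ from $t$ and cannot block it. The defender reaches $t$ first and stays there. ∎

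### 4.2 Two Attackers

The guarding game is played on a digraph whose vertices are partitioned into $V_R$ and $V_C$. A robber starts at $r_0\in V_R$, and $q$ cops start at $s_1,\dots,s_q\in V_C$. The sides alternate, robber first, and each piece may wait or follow an arc. Cops stay in $V_C$ and may share vertices. The robber may not enter an occupied vertex, and wins by entering $V_C$.

Deciding the winner from prescribed starting positions is E-complete under logarithmic-space reductions (Šámal and Valla, 2014, Theorem 3 and Section 2). By padding, it is EXPTIME-hard. We turn such a game into an instance of APP.

The **target gadget** is a vertex $t$ with two leaves $z$ and $f$. As in a lock, a plug starts on $t$ with target $z$, and a defender starts on $z$. The only other attacker is a raider with target $t$.

The **control vertices** are the elements of $V_R\times\mathbb Z_3$. Join $(v,i)$ to $(w,i+1)$ if $w=v$ or $vw$ is an arc, and call the latter a *successor* of the former. The raider starts on $(r_0,0)$. Each control vertex $x$ has a new neighbor $\bar x$ and a defender, its *keeper*. The keeper starts on $\bar x$ if $x$ is the raider's vertex or one of its successors, and on $x$ otherwise.

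The **cop vertices** are the elements of $V_C\times\mathbb Z_3\times\{1,\dots,q\}$. Join $(v,i,j)$ to $(w,i+1,j)$ if $w=v$ or $vw$ is an arc. For each $j$, a defender starts on $(s_j,0,j)$.

Finally, we add **tests**, which are undirected versions of the blocker and enforcer gadgets of Šámal and Valla. A test $(S,k)$ at a control vertex $x$ consists of $|D|+1$ new paths from $x$ to $t$, each with $k+1$ inner vertices. The last inner vertex of each path, its *checkpoint*, is joined to all vertices of $S$. The test is *met* if some defender is within distance $k-1$ of $S$. At $x=(v,i)$ we use these tests:

- **(T1)** $(\{\bar y\},1)$ for every successor $y$ of $x$;
- **(T2)** $(\{\bar y\},2)$ for every control vertex $y\ne x$;
- **(T3)** $(V_C\times\{i\}\times\{j\},1)$ for every $j$;
- **(T4)** $(\{w\}\times\{i\}\times\{1,\dots,q\},1)$ for every arc $vw$ with $w\in V_C$.

**Theorem 3.** *On general undirected graphs, turn-based APP with two attackers and an unbounded number of defenders is EXPTIME-complete.*

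*Proof.* Membership follows from Theorem 1, and the construction takes polynomial time.

*Suppose the cops win.* Before each attacking move, the defenders maintain the following situation. The raider is on a control vertex $x=(v,i)$. The cop defenders are on vertices $(w_j,i,j)$, where $(v;w_1,\dots,w_q)$ is winning for the cops with the robber to move. The keepers of $x$ and its successors are on their barred vertices, and all other keepers are on their control vertices. Every test at $x$ is then met by a defender other than the keeper of $x$. For (T4), this holds because the robber cannot win immediately.

If the plug ever leaves $t$, the defender on $z$ takes $t$ and stays there, protecting both targets. If the raider waits, so do the defenders. If it moves to a successor, they copy the cops' reply and adjust each keeper in one step. Its only other option is to enter a path of a test $(S,k)$. Then the keeper of $x$ steps onto $x$, and a defender meeting the test occupies the checkpoint within $k$ moves. This happens before the raider can step there, so the raider is enclosed forever.

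*Suppose the robber wins.* The plug waits on $t$. Consider an attacking turn with the raider on $x=(v,i)$. If a test $(S,k)$ at $x$ is not met, the raider takes one of its paths whose inner vertices hold no defender. A defender can get ahead of it only by entering the checkpoint from $S$, which needs at least $k+1$ moves. The raider gets there after only $k$ defending moves. The plug then steps to $f$ and the raider enters $t$.

So assume all tests at $x$ are met. By (T2), the closed neighborhood $N[\bar y]$ contains a defender for every control vertex $y\ne x$. So does $N[\bar x]$: a defender stood on $\bar x$ initially or, by (T1), one round earlier. By (T3), each layer $V_C\times\{i\}\times\{j\}$ contains a defender.

These sets are disjoint, and their number is $|D|-1$. The remaining defender is on $z$. Hence each set contains exactly one defender, and there are no others. By (T1), all successors of $x$ are vacant.

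The raider can therefore follow the robber's winning strategy, moving to a successor in every round. No set $N[\bar y]$ is adjacent to a cop vertex. So the defender in each new layer comes from the preceding layer with the same index $j$, and its step is a legal move of cop $j$. Eventually the robber has an arc to an unoccupied vertex of $V_C$. The corresponding test (T4) is not met, and the raider wins. ∎

## CONCLUDING REMARKS

Turn-based APP is EXPTIME-complete, so the question of Ivanová and Surynek has a negative answer unless PSPACE = EXPTIME. Hardness persists on connected grids with obstacles and constant height. On general graphs it begins with exactly two attackers.

The constant $H$ obtained here is large, and we have not tried to optimize it. Our results leave open the complexity on trees, on grids without obstacles, and on grids with a fixed number of at least two attackers. They also do not cover a variant in which the two teams choose their moves simultaneously.

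## REFERENCES

Chandra, A. K., Kozen, D. C., and Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM*, 28(1):114–133.

Demaine, E. D., Hendrickson, D. H., and Lynch, J. (2018). Toward a general theory of motion planning complexity: Characterizing which gadgets make games hard. arXiv:1812.03592.

Fomin, F. V., Golovach, P. A., Hall, A., Mihalák, M., Vicari, E., and Widmayer, P. (2011). How to guard a graph? *Algorithmica*, 61(4):839–856.

Gopalan, P., Kolaitis, P. G., Maneva, E., and Papadimitriou, C. H. (2009). The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing*, 38(6):2330–2355.

Hearn, R. A. and Demaine, E. D. (2005). PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 343:72–96.

Ivanová, M. and Surynek, P. (2014). Adversarial cooperative path-finding: Complexity and algorithms. In *Proceedings of ICTAI 2014*.

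Ivanová, M. and Surynek, P. (2017). Area protection in adversarial path-finding scenarios with multiple mobile agents on graphs: A theoretical and experimental study of target-allocation strategies for defense coordination. arXiv:1708.07285.

Ivanová, M., Surynek, P., and Hirayama, K. (2018). Area protection in adversarial path-finding scenarios with multiple mobile agents on graphs: A theoretical and experimental study of strategies for defense coordination. In *Proceedings of ICAART 2018*.

Kinnersley, W. B. (2015). Cops and Robbers is EXPTIME-complete. *Journal of Combinatorial Theory, Series B*, 111:201–220.

Lichtenstein, D. (1982). Planar formulae and their uses. *SIAM Journal on Computing*, 11(2):329–343.

Šámal, R. and Valla, T. (2014). The guarding game is E-complete. *Theoretical Computer Science*, 521:92–106. Numbering as in arXiv:1112.6140.

van der Zanden, T. C. (2015). Parameterized complexity of graph constraint logic. In *Proceedings of IPEC 2015*. arXiv:1509.02683.

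Viglietta, G. (2014). Gaming is a hard job, but someone has to do it! *Theory of Computing Systems*, 54(4):595–621.

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences*, 93:1–10.
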